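# On the best remainder in phase retrieval from continuous frames

Claude

*Autonomous unpublished manuscript*

***Abstract*—For continuous frames in $L_2(\mathbb R)$ with upper bound 1, and for $1\le p<2$, $P=p/(p-1)$, we study estimates of the form $\|f-g\|_2^2\le\Lambda\||\hat f|-|\hat g|\|_2^2+h(\|f\|_P,\|f-g\|_p)$. We prove that no such frame admits a smaller remainder $h$ than the Haar basis. For $\Lambda=1$ and $p>1$ the least remainder is exactly $4c_p\|f\|_P\|f-g\|_p$, where $c_p$ is Choi's martingale constant. It is also attained by Cauchy wavelets and by a Parseval frame that does phase retrieval. For $p=1$ no frame allows $\Lambda=1$, and the best constant is $2\log\frac1{\Lambda-1}+O(1)$ as $\Lambda\downarrow1$. The proof extends Choi's inequality, for exponents above 2, to Hilbert-space-valued martingales.**

***Index Terms*—Phase retrieval, continuous frame, Haar basis, martingale transform, sharp constant**

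## I. Introduction

In an infinite-dimensional Hilbert space, the moduli of frame coefficients never determine a vector in a uniformly stable way. This was shown for discrete frames in [1] and for continuous frames in [2]. Positive results therefore restrict the class of signals [3], or have constants that depend on the signal [4], [5].

Steinerberger [6] proposed a different remedy for the Fourier transform: assume that the two signals are close in $L_p$ for some $p<2$. Zakharova [7] carried this idea over to continuous frames whose elements lie in some $L_r$, $r>2$, by means of a Hausdorff–Young inequality. Put

$$\delta(f,g)=\big\||\hat f|-|\hat g|\big\|_2,\qquad J(f,g)=\big\|\operatorname{Im}\big(\overline{\hat f}\,|\hat f|^{-1}\hat g\big)\big\|_2,$$

the last integrand being zero where $\hat f=0$. The estimate in [7, Thm. 2.2] has the shape

$$\|f-g\|_2^2\le 2\delta(f,g)^2+R_f(\|f-g\|_p)+2J(f,g)^2. \tag{1}$$

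The remainder $R_f$ is built from the energy of $\hat f$ on the set where $\hat f$ is small. For the Fourier transform, Railo [8] removed $J$ and lowered the coefficient of $\delta^2$ to 1. His remainder involves the measure of the common support of $\hat f$ and $\hat g$.

All these remainders depend on the decay of the coefficients, that is, on the smoothness of the signal. In the setting of [7], however, the frame can be chosen. One may therefore ask whether a well-chosen frame has a remainder that depends only on the *size* of $f$, and how small it can be. We show that such frames exist and find optimal ones.

### A. Mathematical setup

Functions are complex-valued. Let $\Phi=\{\varphi_\omega\}_{\omega\in\Omega}\subset L_2(\mathbb R)$ be a continuous frame over $(\Omega,\mu)$, normalized to have upper bound 1. Thus $\hat f(\omega)=(f,\varphi_\omega)$ is measurable and, for some $a>0$,

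$$a\|f\|_2^2\le\int_\Omega|\hat f|^2\,d\mu\le\|f\|_2^2.$$

The frame is Parseval if $a=1$. Throughout, $1\le p<2$, $P=p/(p-1)\in(2,\infty]$ and $\Lambda\ge1$.

*Definition 1.1:* A function $h:(0,\infty)^2\to[0,\infty]$ is a *$(p,\Lambda)$-remainder* for $\Phi$ if

$$\|f-g\|_2^2\le\Lambda\,\delta(f,g)^2+h\big(\|f\|_P,\|f-g\|_p\big) \tag{2}$$

for all $f,g\in L_2(\mathbb R)$ for which both arguments of $h$ are finite and positive.

We use the dyadic grid $\mathcal D=\{2^{-j}([0,1)+n+(-1)^j/3):j,n\in\mathbb Z\}$. Every bounded set lies in one of its intervals. Let $\mathcal H=\{\chi_I\}_{I\in\mathcal D}$ be its orthonormal Haar basis. We denote by $K_{p,\Lambda}$ the least $K\in[0,\infty]$ such that $h(s,t)=Kst$ is a $(p,\Lambda)$-remainder for $\mathcal H$.

For $p>1$ put $c_p=\sup_{x>1}c(x)$, where

$$c(x)=\frac{pP}{x^2}\Big(x-1+\Big|1-\frac xp\Big|^p\Big)^{1/p}\Big(x-1+\Big|1-\frac xP\Big|^P\Big)^{1/P}. \tag{3}$$

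### B. Contributions

The main result, Theorem 2.2, states that every $(p,\Lambda)$-remainder of every frame with upper bound 1 satisfies $h(s,t)\ge K_{p,\Lambda}st$. Thus no amount of redundancy improves on the Haar basis. Moreover,

$$K_{p,1}=4c_p\quad(1<p<2),\qquad K_{1,\Lambda}=2\log\frac1{\Lambda-1}+O(1)\quad(1<\Lambda\le2),$$

and $K_{1,1}=\infty$. For example, $K_{3/2,1}\approx5.32$. These explicit lower bounds persist if any multiple of $J^2$ is added to (2).

Theorem 2.3 gives a Parseval frame that does phase retrieval and is optimal for all $p$ and $\Lambda$. For $\Lambda=1$ and $p>1$, Cauchy wavelets (cf. [9]) are optimal too. The Fourier transform and the Gabor frames have no finite remainder in (2).

These results concern uniformity in $f$. For an individual smooth $f$, the remainder in (1) may decay faster than linearly. We do not compute $K_{p,\Lambda}$ exactly for $\Lambda>1$.

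The number $c_p$ turns out to be Choi's constant [10], the best constant for transforms of real martingales by multipliers in $[0,1]$. His inequality, its continuous-time form [11] and its bilinear application [12] concern real-valued functions. Phase retrieval requires complex multipliers, and Theorem 2.1 shows that the constant stays the same in any Hilbert space. We know of no earlier source for this extension.

Several tools are borrowed. Lemma 2.1 combines the almost disjoint coefficient functions behind [1], [2] with the classical reproduction of the Haar system inside a basis [13], [14]. The function $U$ in the Appendix and the use of staircase martingales as extremals are due to Burkholder [15]. The Brownian representation in Theorem 2.3 is that of Gundy and Varopoulos, as used in [16]. Chirps were used for uniqueness in [17].

## II. Stability

A *splitting system* $e=(e_0,\dots,e_n)$ on a bounded interval $I$ is obtained as follows. Start with the partition $\{I\}$ and $e_0=|I|^{-1/2}1_I$. At step $j$, divide one atom into two parts of positive measure, each a finite union of intervals. Let $e_j$ be a real function of norm one and mean zero, supported on that atom and constant on each part.

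The $e_j$ form an orthonormal basis of the space $V$ of functions that vanish off $I$ and are constant on the final atoms. For $f,g\in V$ write

$$f_j=(f,e_j),\qquad \delta_e(f,g)^2=\sum_j(|f_j|-|g_j|)^2.$$

The partial sums $f^{(j)}=\sum_{i\le j}f_ie_i$ form a martingale on $I$ with normalized Lebesgue measure. The system is *dyadic* if $I\in\mathcal D$ and every step bisects an interval.

*Lemma 2.1:* Let $\Phi$ be a continuous frame with upper bound 1, let $f,g\in V$ and let $\varepsilon>0$. There are step functions $F,G$ with the same joint distribution as $f,g$ such that

$$\delta(F,G)\le\delta_e(f,g)+\varepsilon.$$

If $f,g$ are real and all $f_j\ne0$, one can also require $J(F,G)\le\varepsilon$.

*Proof.* Fix $\gamma>0$. We build a second splitting system $d_0=e_0,d_1,\dots,d_n$, with the same tree of divisions, the same proportions and the same values.

Suppose that at step $j$ an atom must be divided in the proportion $\vartheta:(1-\vartheta)$. Cut each of its intervals into $N$ equal pieces, and assign the left fraction $\vartheta$ of each piece to the first part. As $N\to\infty$, the resulting $d_j$ tends weakly to zero in $L_2$, so $\hat d_j\to0$ pointwise. By dominated convergence we can fix $N$ with

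$$\big\|\min(|\hat d_i|,|\hat d_j|)\big\|_2\le\gamma\qquad(i<j). \tag{4}$$

Partition $\Omega$ into sets $\Omega_j$ on which $|\hat d_j|=\max_i|\hat d_i|$, and put $v_j=\hat d_j1_{\Omega_j}$. The $v_j$ have disjoint supports, $\|v_j\|_2\le1$ and $\|\hat d_j-v_j\|_2\le n\gamma$.

The functions $F=\sum f_jd_j$ and $G=\sum g_jd_j$ have the required distribution. Up to errors $O(\gamma)$ in $L_2(\mu)$, their coefficient functions are $\sum f_jv_j$ and $\sum g_jv_j$. Hence $\delta(F,G)\le\delta_e(f,g)+O(\gamma)$.

In the real case let $q=g_j/f_j$ on $\Omega_j$. Since $q$ is real, $J(F,G)\le\|\hat G-q\hat F\|_2=O(\gamma)$. ∎

The next lemma reduces (2) to the finite-dimensional inequality

$$\|f-g\|_2^2\le\Lambda\,\delta_e(f,g)^2+K\|f\|_P\|f-g\|_p,\qquad f,g\in V. \tag{5}$$

*Lemma 2.2:* Fix $s,t>0$ and suppose that $K=h(s,t)/(st)$ is finite.

(a) If $h$ is a $(p,\Lambda)$-remainder for $\Phi$, then (5) holds for every splitting system.

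(b) If (2) holds for real step functions after a term $CJ(f,g)^2$ is added on the right, then (5) holds for every splitting system and all real $f,g$.

(c) Conversely, if a constant $K$ satisfies (5) for all dyadic systems, then $K_{p,\Lambda}\le K$.

*Proof.* The cases $f=0$ and $f=g$ of (5) are trivial. Replacing $f,g$ by $\alpha f(\cdot/\beta),\alpha g(\cdot/\beta)$ and dilating the system multiplies every term of (5) by $\alpha^2\beta$. Since $P\ne p$, we may therefore assume $\|f\|_P=s$ and $\|f-g\|_p=t$. Applying (2) to the pair from Lemma 2.1 and letting $\varepsilon\to0$ gives (a). The same argument gives (b) when all $f_j\neq0$, and continuity removes this restriction.

For (c), let $f,g\in V$ for a dyadic system on $I$. For $I'\supsetneq I$ we have $(f,\chi_{I'})=f_0(e_0,\chi_{I'})$, and $\sum_{I'\supsetneq I}|(e_0,\chi_{I'})|^2=1$. So $\delta_e(f,g)$ equals $\delta(f,g)$ computed in $\mathcal H$.

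For general $f,g$, restrict to a large $I\in\mathcal D$ and average over small dyadic intervals. This linear operation increases no Lebesgue norm, and its values converge to $f,g$ in $L_2$. Since $\delta$ is continuous on $L_2\times L_2$, we can pass to the limit. ∎

A martingale $y$ is *differentially subordinate* to a martingale $f$ if $|y^{(0)}|\le|f^{(0)}|$ and each increment of $y$ is at most the corresponding increment of $f$ in norm. For continuous paths, the condition on increments is that $\langle f\rangle-\langle y\rangle$ be nondecreasing. The following inequality is proved in the Appendix.

*Theorem 2.1:* Let $2<P<\infty$. Let $f,y$ be $L_P$-bounded martingales, either in discrete time with values in a Hilbert space, or with continuous paths and values in $\mathbb C$. If $y$ is differentially subordinate to $f$, then

$$\|f-y\|_P\le2c_p\|f\|_P.$$

*Theorem 2.2:* Let $1\le p<2$ and $\Lambda\ge1$. Let $\Phi$ be any continuous frame in $L_2(\mathbb R)$ with upper bound 1.

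(i) Every $(p,\Lambda)$-remainder for $\Phi$ satisfies $h(s,t)\ge K_{p,\Lambda}st$ for all $s,t>0$.

(ii) If $p>1$, then $K_{p,1}=4c_p$.

(iii) $K_{1,1}=\infty$. For $1<\Lambda\le2$ and $L=\log\frac1{\Lambda-1}$,

$$2L-7\le K_{1,\Lambda}\le2L+29.$$

(iv) The resulting lower bounds $4c_p$, $\infty$ and $2L-7$ for $h(s,t)/(st)$ remain valid if (2) is required only for real step functions and a term $CJ(f,g)^2$, $0\le C<\infty$, is added on its right.

*Proof.* Part (i) follows from Lemma 2.2 (a) and (c). By the same lemma, it remains to prove the upper bounds in (5) for dyadic systems, and the lower bounds using real functions and arbitrary splitting systems. We use the identity

$$\|f-g\|_2^2-\delta_e(f,g)^2=2\sum_j\big(|f_j||g_j|-\operatorname{Re}f_j\overline{g_j}\big). \tag{6}$$

**Upper bound for $p>1$.** Put $u=g-f$. Choose $|\zeta_j|=1$ with $\zeta_jf_j\overline{u_j}\ge0$, and let $y=\sum\zeta_jf_je_j$. Since $|g_j|\le|f_j|+|u_j|$, the right side of (6) is at most

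$$2\sum_j\big(|f_j||u_j|-\operatorname{Re}f_j\overline{u_j}\big)=2\operatorname{Re}(y-f,u). \tag{7}$$

By Theorem 2.1 this is at most $4c_p\|f\|_P\|u\|_p$.

**Lower bound for $p>1$.** Consider a finite random walk $(\xi,\eta)$ in which every move changes only one coordinate, has two outcomes and has mean zero. It is realized on $[0,1]$ by a splitting system, with one division for each move. After the starting values are subtracted, the final values $\xi,\eta\in V$ have disjoint sets of nonzero coefficients.

For $x>1$ put

$$k=1-\frac xP,\qquad l=\frac xp-1,\qquad \rho=\frac1{x-1}.$$

Then

$$\rho(1+l-k)=1,\qquad 1+l=(P-1)(1-k),\qquad 1-\rho kl=\frac{\rho x^2}{pP}, \tag{8}$$

and (3) becomes

$$c(x)=\frac{(1+\rho|k|^P)^{1/P}(1+\rho|l|^p)^{1/p}}{1-\rho kl}. \tag{9}$$

Let $\beta=P/x$ and $\alpha=P-\beta$. Then $k=1-1/\beta$, $\rho l=1-1/\alpha$ and $\beta=\rho\alpha$. Start the walk at $(1,1)$. For $n=1,\dots,N-1$ make two moves:

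- From $(n,n)$, go to $(\rho ln,n)$ with probability $\alpha/(n+\alpha)$ and stop. Otherwise go to $(n+1,n)$.
- From $(n+1,n)$, go to $(n+1,kn)$ with probability $\beta/(n+\beta)$ and stop. Otherwise go to $(n+1,n+1)$.

Both moves have mean zero. The walk reaches $(n,n)$ with probability

$$\prod_{j<n}(1+\alpha/j)^{-1}(1+\beta/j)^{-1}\sim\Gamma n^{-P}$$

for some $\Gamma>0$. Summing over the stopping points gives, for every real $\lambda$,

$$\|\eta-\lambda\xi\|_P^P\sim\Gamma\alpha\big(|1-\lambda\rho l|^P+\rho|k-\lambda|^P\big)\log N\qquad(N\to\infty).$$

Give $\mathbb R^2$ the norm $(|z_1|^P+\rho|z_2|^P)^{1/P}$. The functional $z_1-\rho lz_2$ has norm $(1+\rho|l|^p)^{1/p}$, and its kernel is spanned by $(\rho l,1)$. So the distance from $(1,k)$ to this kernel is $(1-\rho kl)(1+\rho|l|^p)^{-1/p}$. Choose $\lambda$ so that $\lambda(\rho l,1)$ is the nearest point. On $[0,1]$ put

$$\eta'=\eta-1,\qquad f=\eta'-\lambda(\xi-1).$$

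By (9), $\|\eta'\|_P/\|f\|_P\to c(x)$.

Take a real $u\in V$ with $\|u\|_p=1$ and $(\eta',u)=\|\eta'\|_P$, and let $g=f-tu$ with $t>0$. All terms in (6) are nonnegative. Keeping those with $\eta'_j\ne0$, where $f_j=\eta'_j$, we get from (5) with $\Lambda=1$

$$Kt\|f\|_P\ge-4(\eta',g)=4t\|\eta'\|_P-4\|\eta'\|_2^2.$$

Letting $t\to\infty$ and then $N\to\infty$ gives $K\ge4c(x)$. Hence $K\ge4c_p$.

Here $\eta'$ is a transform of $f$ by multipliers in $\{0,1\}$. Conversely, any transform by multipliers in $[0,1]$ has the form $(f-y)/2$ with $y$ differentially subordinate to $f$. So Theorem 2.1 is sharp, and $c_p$ is Choi's constant for the exponent $P$.

**Upper bound for $p=1$.** We use Burkholder's inequality [15, Sect. 8]: if a Hilbert-space-valued martingale $y$ is differentially subordinate to a martingale bounded by 1, then

$$\mathbb P\Big(\sup_j|y^{(j)}|\ge t\Big)\le\tfrac14e^{2-t}\qquad(t>2).$$

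Take a dyadic system and normalize $\|f\|_\infty=1$. Choose $y\in V$ with $|y_j|=|f_j|$ and $y_j\overline{g_j}\ge0$. Put $u=g-f$ and $w=y-f$, so that $\|u-w\|_2=\delta_e(f,g)$.

The initial value and the increments of $f$ are bounded by 1, so those of $w$ are bounded by 2. Let $T$ be the first $j$ with $|w^{(j)}|>1$. If there is none, then $|w|\le1$. Doob's inequality gives $\mathbb P(T<\infty)\le\mathbb E|w|^2$, and on this event

$$|w|\le|w^{(T)}|+|f-f^{(T)}|+|y-y^{(T)}|\le5+|y-y^{(T)}|.$$

Conditionally on $T=j$, the martingale $(y^{(i)}-y^{(j)})_{i\ge j}$ is differentially subordinate to $(f^{(i)})_{i\ge j}$. Hence $\mathbb P(|w|\ge t)\le\frac14e^{7-t}\,\mathbb E|w|^2$ for $t>7$. With $\kappa=7+L$, integration gives

$$\mathbb E(|w|-\kappa)_+^2\le\tfrac12e^{7-\kappa}\,\mathbb E|w|^2\le\frac{\Lambda-1}{\Lambda}\,\mathbb E|w|^2.$$

Pointwise,

$$\begin{aligned}|u|^2-\Lambda|u-w|^2-2\Lambda\kappa|u|&\le-(\Lambda-1)|u|^2+2\Lambda|u|(|w|-\kappa)-\Lambda|w|^2\\&\le\frac{\Lambda^2}{\Lambda-1}(|w|-\kappa)_+^2-\Lambda|w|^2.\end{aligned}$$

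The right side has nonpositive integral. So (5) holds with $K=2\Lambda(7+L)$. This is at most $2L+29$, since $(\Lambda-1)L\le1/e$.

**Lower bound for $p=1$.** We may assume $L>0$. Put $Z=L/2$ and $\gamma=Z/N<1$. Start a walk at $(0,0)$, and for $z=0,\gamma,\dots,Z-\gamma$ make two moves:

- From $(z,z)$, go to $(z-1,z)$ with probability $\gamma/(1+\gamma)$ and stop. Otherwise go to $(z+\gamma,z)$.
- From $(z+\gamma,z)$, go to $(z+\gamma,z+\gamma-1)$ with probability $\gamma$ and stop. Otherwise go to $(z+\gamma,z+\gamma)$.

Both moves have mean zero. The walk reaches $(z,z)$ with probability $\big(\frac{1-\gamma}{1+\gamma}\big)^{z/\gamma}\le e^{-2z}$. If $(z^*,z^*)$ is the last diagonal point visited, then

$$\mathbb E\eta^2\le1+\mathbb E(z^*)^2\le\tfrac32.$$

The set $E=\{z^*=Z\}$ satisfies $|E|\to e^{-L}=\Lambda-1$ as $N\to\infty$.

Put $f=\eta-\xi$, $y=-\eta-\xi$ and $g=f-t1_E$. Then $\|f\|_\infty=1$ and $|y_j|=|f_j|$, so

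$$\delta_e(f,g)^2\le\|g-y\|_2^2=\|2\eta-t1_E\|_2^2\le6+|E|(t^2-2tL).$$

Now (5) gives

$$K\ge2\Lambda L-(\Lambda-1)t-\frac{6\Lambda}{t|E|}.$$

Taking $t=3/(\Lambda-1)$ and $N\to\infty$ yields $K\ge2L-7$. Finally, (5) for $\Lambda=1$ implies (5) for every $\Lambda>1$ with the same $K$, so no finite $K$ works for $\Lambda=1$. ∎

The Haar basis does not do phase retrieval. The next theorem shows that injectivity can be had without increasing the remainder.

*Theorem 2.3:* Let $1\le p<2$ and $\Lambda\ge1$.

(i) The functions $e^{i(\alpha x+\beta x^2)}\chi_I(x)$, $(I,\alpha,\beta)\in\mathcal D\times[0,1]^2$, form a Parseval frame for the product of counting and Lebesgue measure. It has the $(p,\Lambda)$-remainder $K_{p,\Lambda}st$, and $|\hat f|$ determines every $f\in L_2(\mathbb R)$ up to a unimodular constant.

(ii) If $p>1$, the Parseval frame of Cauchy wavelets $\varphi_z(x)=\frac1{2\pi}(x-z)^{-2}$, $z\in\mathbb C\setminus\mathbb R$, with $d\mu=4|\operatorname{Im}z|\,dA(z)$, has the $(p,1)$-remainder $4c_pst$.

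(iii) Let $\hat f$ be the Fourier transform, or the Gabor transform with any window of norm one in $L_2(\mathbb R)$. Then (2) forces $h\equiv\infty$.

*Proof.* (i) For fixed $\alpha,\beta$ the system is an orthonormal basis. Multiplication by a chirp preserves all Lebesgue norms, so this basis has the same remainders as $\mathcal H$. Integrating in $\alpha,\beta$ gives the Parseval identity and (2).

For injectivity put $F=f\chi_I$. Then

$$|\hat f(I,\alpha,\beta)|^2=\iint F(x)\overline{F(y)}\,e^{-i(\alpha(x-y)+\beta(x^2-y^2))}\,dx\,dy.$$

This is the Fourier transform of the image of the measure $F(x)\overline{F(y)}\,dx\,dy$ under $(x,y)\mapsto(x-y,x^2-y^2)$. The image has compact support, so by analyticity it is determined by the values on $[0,1]^2$. The map is one-to-one off the diagonal. Hence the data determine $f(x)\overline{f(y)}$ almost everywhere on each $I\times I$, and therefore on $\mathbb R^2$.

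(ii) Put $u=g-f$. Let $F$ be the Poisson extension of $f$ to the upper half-plane, and put $f_+=\partial_zF$, $f_-=\partial_{\bar z}F$. Define $u_\pm$ likewise. Up to unimodular constants, $f_\pm$ are the coefficients of $f$ on the two half-planes, and the Parseval identity follows from Plancherel's theorem. As in (7),

$$\|f-g\|_2^2-\delta(f,g)^2\le2\operatorname{Re}\int_{\operatorname{Im}z>0}4\operatorname{Im}z\sum_\pm(\zeta_\pm-1)f_\pm\overline{u_\pm}\,dA \tag{10}$$

for suitable unimodular Borel functions $\zeta_\pm$.

Let $W$ be planar Brownian motion started at $x+iS$ and stopped on $\mathbb R$. Put $X=F(W)$, so that $dX=f_+(W)\,dW+f_-(W)\,d\overline W$. Define $Y$ by $Y_0=X_0$ and

$$dY=(\zeta_+f_+)(W)\,dW+(\zeta_-f_-)(W)\,d\overline W.$$

Then $\langle Y\rangle=\langle X\rangle$, and Itô's isometry gives

$$\mathbb E\,(Y_\infty-X_\infty)\overline{u(W_\infty)}=\mathbb E\int2\sum_\pm\big((\zeta_\pm-1)f_\pm\overline{u_\pm}\big)(W_t)\,dt,$$

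where time runs up to the exit time. After integration in $x$, the exit distribution is Lebesgue measure and the occupation density is $2\min(\operatorname{Im}z,S)$.

By Theorem 2.1 and Hölder's inequality, the integral in (10), with $\min(\operatorname{Im}z,S)$ in place of $\operatorname{Im}z$, therefore has modulus at most $2c_p\|f\|_P\|u\|_p$. Let $S\to\infty$.

(iii) Put $e_j=e^{2\pi ijx}1_{[0,1]}$ and $d_j=e^{2\pi ijQx}1_{[0,1]}$, where $0\le j<N$ and $Q\in\mathbb N$. The two families have the same joint distribution. The functions $\hat d_j$ are translates, by $jQ$ in frequency, of one square-integrable function. So (4) holds for large $Q$, and the same is true after any dilation. If some $h(s,t)$ is finite, the proofs of Lemmas 2.1 and 2.2 (a) thus give (5) for the system $(e_j)$, with a finite $K$ independent of $N$.

Let $N$ be a power of 2, and let $f=N^{-1/2}\sum\pm e_j$ have Rudin–Shapiro signs, so that $\|f\|_\infty\le\sqrt2$. Put $u=N^{-1/2}\sum e_j$ and $g=f+i\varepsilon u$. Then

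$$\|f-g\|_2=\varepsilon,\qquad \delta_e(f,g)=\sqrt{1+\varepsilon^2}-1\le\varepsilon^2/2.$$

The usual bound for the Dirichlet kernel gives $\|u\|_p\to0$ as $N\to\infty$. So (5) implies $\varepsilon^2\le\Lambda\varepsilon^4/4$, which fails for small $\varepsilon$. ∎

## Appendix

*Proof of Theorem 2.1.* We regard the Hilbert space as real. Let

$$U(X,Y)=\big(|Y|-(P-1)|X|\big)\big(|X|+|Y|\big)^{P-1}.$$

If $X,Y$ are $L_P$-bounded martingales and $Y$ is differentially subordinate to $X$, then $\mathbb EU(X,Y)\le0$ at every time. This is due to Burkholder [15] in discrete time and to Bañuelos and Wang [16] for continuous paths; see also [18, (1.1.15), (1.1.16), (2.3.10)].

We shall find $\lambda\in(0,1)$, $\theta>0$ and $c\le c_p$ such that, for all vectors $\xi,\eta$,

$$|\eta|^P-c^P|\eta-\lambda\xi|^P\le2\lambda\theta\,U(X,Y),\qquad X=\frac{\xi-\eta}2,\quad Y=\frac{\xi+\eta}2. \tag{11}$$

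This suffices. Indeed, take $\eta=(f-y)/2$ and $\xi=-(f+y)/(2\lambda)$. Then $\eta-\lambda\xi=f$ and $|Y|^2-|X|^2=(|y|^2-|f|^2)/(4\lambda)$. The same identity holds for increments and for quadratic variations, so $Y$ is differentially subordinate to $X$. Taking expectations in (11) proves the theorem.

**Choice of parameters.** Let $k,l,\rho$ be as in (8), with $2\le x\le2p$. Then $|k|<1$, $0<l\le1$ and $0<\rho\le1$. Put

$$\sigma=|k|^{P-2}k,\qquad\tau=l^{p-1},\qquad \lambda_1=\frac{k+\tau}{1+\rho l\tau},\qquad\lambda_2=\frac{l+\sigma}{1+\rho k\sigma}.$$

At $x=2$ we have $\rho=1$, $k=l\in(0,1)$ and $\sigma<\tau$, so $\lambda_1>\lambda_2$.

At $x=2p$ we have $l=\tau=1$ and $\rho=1/(2-k)>k$. If $k\ge0$, then $\lambda_1<1\le\lambda_2$. If $k<0$, then $\sigma>k$ and $k\sigma<1$, so again $\lambda_1<\lambda_2$.

Hence we can fix $x\in(2,2p)$ with $\lambda_1=\lambda_2=:\lambda$. By (8),

$$k+\tau>k+l=(P-2)(1-k)>0,\qquad 1+\rho l\tau-k-\tau=(1-k)(1-\rho\tau)>0,$$

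so $0<\lambda<1$. Define

$$A=1-\lambda\rho k=\frac{1-\rho kl}{1+\rho|k|^P},\qquad B=1-\lambda\rho l=\frac{1-\rho kl}{1+\rho l^p}.$$

Put $\theta=1/A$ and $c=c(x)=A^{-1/P}B^{-1/p}$. By (9) and Hölder's inequality, $c\ge1$. Since $\lambda-k=\tau B$ and $\lambda-l=\sigma A$, we have

$$c^PB^{P-1}=\theta,\qquad c^P(\lambda-k)^{P-1}=\theta l,\qquad \sigma=\theta(\lambda-l). \tag{12}$$

**Reduction to two variables.** By homogeneity assume $|X|+|Y|=1$. Put $v=|Y|-|X|$, $z=|\eta|^2$ and $m=1-\lambda^2$. Then $v^2\le z\le1$, $\langle\xi,\eta\rangle=v$ and $|\xi|^2+z=1+v^2$. Hence

$$w:=|\eta-\lambda\xi|^2=(1-\lambda v)^2-m(1-z)=(v-\lambda)^2+m(z-v^2).$$

Inequality (11) says that

$$H(v,z):=z^{P/2}-c^Pw^{P/2}-\lambda\theta(2-P+Pv)\le0$$

on the compact set $v^2\le z\le1$. Suppose that $H$ has a positive maximum there, at $(v,z)$.

**First case: $z=1$.** The function $H(v,1)=1-c^P(1-\lambda v)^P-\lambda\theta(2-P+Pv)$ is concave. By (12), its derivative vanishes at $v=\rho l$. Its value there is

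$$\theta\big(A-B-\lambda(2-P+P\rho l)\big)=\lambda\theta\big(P-1-\rho(1+Pl)\big)=0.$$

So $H(v,1)\le0$, a contradiction.

**Second case: $z=v^2<1$.** Put

$$\psi(v)=H(v,v^2)=|v|^P-c^P|v-\lambda|^P-\lambda\theta(2-P+Pv).$$

By (12) and (8),

$$\psi'(k)=P(\sigma+\theta l-\lambda\theta)=0,\qquad\psi(k)=\lambda\theta(k-l-2+P-Pk)=0.$$

The sign of $\psi''$ is that of $|v|^{P-2}-c^P|v-\lambda|^{P-2}$. Since $c\ge1$, there is $v_0\in(0,\lambda)$ with $\psi''\le0$ on $[-1,v_0]$ and $\psi''>0$ on $(v_0,\lambda]$.

We claim that $k\le v_0$. This is clear for $k\le0$. For $k>0$ we have $k<\lambda$, and (12) turns the condition $\psi''(k)\le0$ into $(\lambda-l)(\lambda-k)\le kl$, that is, $\lambda\le k+l$. This holds because $\lambda=\lambda_2\le l+\sigma\le l+k$.

Thus $\psi\le0$ on $[-1,v_0]$, and $\psi$ has no local maximum in $(v_0,\lambda]$. The maximum point must satisfy $\lambda<v<1$. There $\psi'(v)=0$ and $\partial_zH\le0$, which read

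$$\lambda\theta=v^{P-1}-c^P(v-\lambda)^{P-1},\qquad v^{P-2}\le c^Pm(v-\lambda)^{P-2}.$$

Together these give $\lambda\theta\le\lambda v^{P-2}<\lambda$, so $A>1$ and $k<0$. The second relation also gives $1\le c^P(1+\lambda)(1-\lambda)^{P-1}$. By (12), this means

$$A\Big(\frac B{1-\lambda}\Big)^{P-1}\le1+\lambda. \tag{13}$$

On the other hand, $B/(1-\lambda)\ge1+\lambda(1-\rho l)$, and $(P-1)(1-\rho l)=1+\rho k$ by (8). By Bernoulli's inequality the left side of (13) is at least

$$(1-\lambda\rho k)\big(1+\lambda(1+\rho k)\big)=1+\lambda-\lambda^2\rho k(1+\rho k)>1+\lambda,$$

a contradiction.

**Third case: $v^2<z<1$.** Here $z,w>0$, and we use $(z,w)$ as local coordinates. Put

$$R=1-\lambda v=\sqrt{w+m(1-z)}>1-\lambda,\qquad D=mz-w=m-R^2.$$

Then $H=z^{P/2}-c^Pw^{P/2}+\theta\big(PR-P+(P-2)\lambda\big)$. At a critical point,

$$z^{P/2-1}=\frac{\theta m}R,\qquad c^Pw^{P/2-1}=\frac\theta R.$$

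Hence $z^{P/2}-c^Pw^{P/2}=\theta D/R$, and the critical value factors as

$$H=\frac\theta R\,(R-1+\lambda)\big((P-1)R-1-\lambda\big). \tag{14}$$

In the direction $(1,m)$ the quantity $R$ is constant, and the second derivative of $H$ is $-P(P-2)\theta mD/(4Rzw)$. So $D\ge0$ at a maximum.

If $D=0$, then $c^Pm^{P/2}=1$, and $w=mz$ for this $v$ and all $z$. So $H(v,z)=H(v,1)\le0$ by the first case.

If $D>0$, then along the ray $t(z,w)$ the function $H$ equals

$$\theta\big(Dt^{P/2}/R+P\sqrt{m-tD}\big)+\text{const}.$$

Its second derivative at $t=1$ is nonpositive only if $D\ge(P-2)R^2$, that is, $(P-1)R^2\le m$. Then $(P-1)R\le m/R<1+\lambda$, and (14) gives $H<0$.

Every case is contradictory, so (11) holds. ∎
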